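\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\A}{\mathcal A}
\newcommand{\N}{\mathcal N}
\newcommand{\T}{\mathcal T}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\smax}{\sigma_{\max}}
\title{No Step Is Small Enough: The Cost of Discretizing\\ Physarum Dynamics for Semi-Definite Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The Physarum dynamics solves a positive linear program with $O(\log(1/\eps))$ Euler steps of a fixed size. Gao, Kamkari, Karrenbauer, Mehlhorn and Sharifi extended the dynamics to positive semi-definite programs (SDP) and proposed to simulate it by Euler steps that are small enough. We ask how small that is, and what the best choice of steps can achieve. For their first ansatz on a nondegenerate SDP, we prove a speed limit: near the optimum, a step taken at simulated time $t$ gains only $e^{-\Omega(t)}$ in the objective. When the optimum is unique, it follows that polynomially many small steps in $1/\eps$ suffice if and only if strict complementarity holds. Otherwise $\exp(\eps^{-\Omega(1)})$ steps are needed, already for MaxCut on four vertices. Even under strict complementarity, a small constant step fails from almost every start unless the optimum is a vertex. On an explicit $3\times3$ family, every conductance that extends the LP dynamics needs $\exp(\Omega(1/\eps))$ steps, whatever the step sizes. Finally, replacing the Euler step of the first ansatz by a congruence gives $O(1/\eps)$ iterations with a constant step on nondegenerate SDPs.
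\end{abstract}

\section{Introduction}

The directed Physarum dynamics is a system of differential equations that grew out of a model of a slime mold and that solves linear programs with positive costs. It is also an algorithm. Straszak and Vishnoi~\cite{SV} proved that its Euler discretization converges in a number of steps polynomial in $1/\eps$. Becker et al.~\cite[Theorem 1.4]{BBKKM} showed that the step can be chosen independently of $\eps$, and that $O(\log(1/\eps))$ steps then suffice on each instance.

\paragraph{Positive SDP} Gao et al.~\cite{GKKMS} carried the dynamics over to programs
\begin{equation}\label{eq:sdp}
\min\{\tr(CX): \tr(A_\ell X)=b_\ell\ \ \forall \ell\in[m],\ X\succeq0\},\qquad C\succ0 .
\end{equation}
Their dynamics is specified by a \emph{conductance}. The \emph{first ansatz}, $\frac12(C^{-1}\otimes X+X\otimes C^{-1})$, reduces to the LP dynamics on diagonal instances. Their vanilla solver repeats $X\gets X+h\dot X$, where $h$ is to be chosen small enough. They name the choice of $h$ as one likely cause of the numerical difficulties in their experiments, and they conjecture that the continuous dynamics converges.

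We ask a different question. \emph{Suppose that the continuous dynamics does converge. Is there a step size that is small enough, and how many steps does the best step-size rule need?}

\paragraph{Related Work} The closest results concern affine scaling. Muramatsu~\cite{M} gave an SDP on which primal affine scaling converges to a non-optimal point. Its search direction is that of the second ansatz $X\otimes X$ of~\cite{GKKMS}. Muramatsu and Vanderbei~\cite{MV} did the same for several primal-dual directions, including the HKM direction. The first ansatz is the primal part of the HKM affine-scaling direction with the dual slack frozen at $C$. These papers exhibit failing runs on particular examples. Our lower bounds apply to all step sequences at once, and our results on the first ansatz cover whole classes of programs.

After a change of variables, the first ansatz is a gradient flow for the factorization $X=YY^T$ of Burer and Monteiro~\cite{BM}, that is, for the Bures--Wasserstein metric. Taking steps in the factor $Y$ is standard in that setting~\cite{CMRS}. Our repair borrows this idea, and its analysis uses the \L ojasiewicz inequality in the manner of~\cite{AMA}. The notions of nondegeneracy and strict complementarity are those of~\cite{AHO}, where both are shown to be generic.

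\paragraph{Our contribution} We show that the LP theory of discretization breaks down for SDP, and we locate the breakdown. Strict complementarity separates polynomial from exponential step counts, and constant steps generically find only vertices. No other conductance extending the LP dynamics avoids the exponential cost. The cause is the straight step along a curved boundary, and changing the step removes the cost.

\paragraph{Organization of the paper} Section~\ref{sec:overview} fixes notation and states the results informally. Section~\ref{sec:general} collects properties of trajectories and Euler steps. Section~\ref{sec:first} treats the first ansatz, and Section~\ref{sec:other} treats general conductances. Section~\ref{sec:alg} gives the repaired algorithm.

\section{Overview}\label{sec:overview}

The substitution $X\mapsto C^{1/2}XC^{1/2}$, $A_\ell\mapsto C^{-1/2}A_\ell C^{-1/2}$ preserves the first ansatz and its Euler steps, so we take $C=I$. We assume that the program is feasible, that the $A_\ell$ are linearly independent, and that the objective is not constant on the feasible set. Write $\A X=(\tr(A_\ell X))_\ell$, $\ip AB=\tr(AB)$ and $A\circ B=\frac12(AB+BA)$. Matrix norms are Frobenius norms. The first ansatz is
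\begin{equation}\label{eq:flow}
\dot X=V(X):=-S(X)\circ X,\qquad S(X)=I-\A^*p(X),\qquad p(X)=L(X)^{-1}b,
\end{equation}
where $L(X)_{ij}=\tr(A_iXA_j)$. It satisfies $\A V(X)=b-\A X$.

A point $X\succeq0$ is \textbf{nondegenerate} if $L(X)\succ0$. Equivalently, no nonzero $P$ in the span of the $A_\ell$ has $PX=0$. Every $X\succ0$ is nondegenerate. Outside Section~\ref{sec:other} we assume:
\begin{equation}\tag{N}
\text{every optimal solution is nondegenerate.}
\end{equation}
The dual optimal slack $S^*$ is then unique. A unique optimum $X^*$ is \textbf{strictly complementary} if $\rank X^*+\rank S^*=n$.

A \textbf{run} is a finite or infinite sequence of feasible matrices $X_k\succ0$ with
\[
X_{k+1}=X_k+h_kV(X_k),\qquad h_k>0 .
\]
The steps may be chosen with full knowledge of the instance. The simulated time is $t_k=\sum_{l<k}h_l$. The \textbf{gap} $\Delta(X)$ is the objective value minus the optimal value. Constants $c,K>0$ may depend on the instance and the starting point, and may change from line to line.

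\paragraph{First Ansatz} Some eigenvalues of $X$ decay exponentially in $t$. A straight step along the curved boundary of the cone loses a second-order term, and these eigenvalues have to pay for it. This leads to our main estimate.

\begin{theorem}[Informal]
Near the optimum, every step of every run satisfies $\Delta(X_k)-\Delta(X_{k+1})\le Ke^{-ct_k}$.
\end{theorem}

Thus $N$ steps make useful progress for only $O(\log N)$ units of time. The formal statement is Theorem~\ref{thm:speed}. The next result summarizes Theorems~\ref{thm:dichotomy} and~\ref{thm:constant}.

\begin{theorem}[Informal]
Let the optimum be unique.
\begin{enumerate}
\item Without strict complementarity, the number of small steps needed to reach gap $\eps$ lies between $\exp(\eps^{-c})$ and $\exp(K/\eps)$.
\item With strict complementarity, $\eps^{-K}$ steps suffice. However, unless the optimum is a vertex, every small constant step fails from almost every start.
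\end{enumerate}
\end{theorem}

\paragraph{Other conductances and another step} The last two results are Theorems~\ref{thm:any} and~\ref{thm:repair}.

\begin{theorem}[Informal]
On a family of $3\times3$ programs with bounded data, every conductance that extends the LP dynamics needs $\exp(\Omega(1/\eps))$ Euler steps. Under (N), the first ansatz with congruence steps of constant size needs $O(1/\eps)$ steps.
\end{theorem}

The lower bounds are asymptotic in $\eps$, so they are compatible with the good accuracy that~\cite{GKKMS} reports on many instances. They say nothing about the second ansatz, which does not reduce to the LP dynamics.

\section{General Properties of Trajectories and Runs}\label{sec:general}

We use the following classical facts.
\begin{description}
\item[(F1)] If $f$ is analytic on an analytic Riemannian manifold, then near any point $a$ we have $\|\nabla f\|\ge c|f-f(a)|^{\vartheta}$ for some $\vartheta<1$. A gradient trajectory that stays in a compact set converges~\cite{L1,L2}.
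\item[(F2)] If $f,g$ are continuous and semialgebraic on a compact semialgebraic set, and $g=0$ wherever $f=0$, then $|f|\ge c|g|^\alpha$ for some $\alpha>0$~\cite{L1}.
\item[(F3)] Consider $\dot u=(D+E(t))u$ with $D$ constant and symmetric. If $E(t)\to0$ and $D$ has a positive eigenvalue, then some solution is unbounded (Perron). If $\int^\infty\|E\|<\infty$, then there is a fundamental matrix $(I+o(1))e^{tD}$ (Levinson). See~\cite[Chapter IV]{Co}.
\end{description}

\paragraph{Near the optimum} Assumption (N) implies Slater's condition. Otherwise separation would give a nonzero $P=\A^*y\succeq0$ with $b^Ty\le0$, and then $PX^*=0$ for every optimal $X^*$. Hence a dual optimum $S^*=I-\A^*y^*\succeq0$ exists. From $S^*X^*=0$ we get $L(X^*)y^*=b$, so $S(X^*)=S^*$ for every optimal $X^*$. The matrix $S^*$ is nonzero and singular, and we denote its largest eigenvalue by $\smax$. For feasible $X$ we have $\Delta(X)=\ip{S^*}X$. Put
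\[
\gamma(X)=\|X^{1/2}S(X)\|,\qquad \N=\{X\text{ feasible}:\Delta(X)\le\Delta_0\}.
\]
The set $\N$ is compact and shrinks to the optimal set as $\Delta_0\to0$. We take $\Delta_0\le1$ so small that $L\succ0$ on $\N$, and we decrease it further when needed.

\begin{lemma}\label{lem:basic}
There is $\vartheta<1$ such that, for all $X\in\N$ and $S=S(X)$,
\[
\gamma^2=\tr(S^*XS)=-\ip{S^*}{V(X)},\qquad \|S-S^*\|^2\le K\Delta,\qquad \gamma\ge c\Delta^{\vartheta}.
\]
\end{lemma}
\begin{proof}
The matrix $E=S^*-S$ lies in the range of $\A^*$, and $\A V(X)=0$. Therefore $\tr(EXS)=0$, which gives the first claim. It also gives
\[
c\|E\|^2\le\tr(EXE)=\tr(S^*XS^*)-\gamma^2\le\smax\Delta .
\]
For the last claim, let $\mathcal M=\{Y\in\mathbb R^{n\times n}:\A(YY^T)=b\}$. The map $Y\mapsto\A(YY^T)$ is a submersion wherever $L(YY^T)\succ0$, so $\mathcal M$ is an analytic manifold there. The gradient of $\|Y\|^2$ on $\mathcal M$ is $2S(YY^T)Y$, which has norm $2\gamma$. Apply (F1) on a finite cover of the compact set of optimal factors.
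\end{proof}

In particular, a run that enters $\N$ stays there and satisfies
\begin{equation}\label{eq:descent}
\Delta(X_{k+1})=\Delta(X_k)-h_k\gamma(X_k)^2\le\Delta(X_k)-ch_k\Delta(X_k)^2 .
\end{equation}

Call a feasible $X_0\succ0$ \textbf{good} if its trajectory under~\eqref{eq:flow} stays positive definite for all time and converges to an optimal solution.

\begin{lemma}\label{lem:good}
Every positive definite point of $\N$ is good. If all feasible points are nondegenerate, then every feasible $X_0\succ0$ is good. A good trajectory satisfies $\Delta(X(t))\le K/t$ and $X(t)\succeq ce^{-Kt}I$.
\end{lemma}
\begin{proof}
We have $X(t)=YY^T$, where $\dot Y=-\frac12S(YY^T)Y$ and $Y(0)=X_0^{1/2}$. This is a gradient flow on $\mathcal M$. In both cases it stays in a compact set of nondegenerate points, so it converges by (F1). The limit satisfies $S_\infty X_\infty=0$. Now $Y(t)$ is a bounded fundamental matrix of $\dot u=-\frac12S(X(t))u$. Hence it is invertible, and $S_\infty\succeq0$ by (F3). So $X_\infty$ is optimal.

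Along any good trajectory $S$ is bounded, which gives $\|Y^{-1}\|\le Ke^{Kt}$. Inside $\N$ we have $\dot\Delta=-\gamma^2\le-c\Delta^2$, which gives the bound on the gap.
\end{proof}

\paragraph{What positivity forces} The next two lemmas exploit the fact that the \emph{next} iterate of a run is positive definite.

\begin{lemma}\label{lem:similar}
Let $X\succ0$, and let $U$ be symmetric with $U\circ X\succ0$. Then $U\succ0$ and $\|X^{1/2}UX^{-1/2}\|\le\sqrt2\,\tr U$.
\end{lemma}
\begin{proof}
If $Uv=\lambda v$ with $v\ne0$, then $0<v^T(U\circ X)v=\lambda\,v^TXv$, so $U\succ0$. Split $B=X^{1/2}UX^{-1/2}$ into its symmetric part $B_s$ and its skew part $B_a$. Then $B_s=X^{-1/2}(U\circ X)X^{-1/2}\succ0$, so $\|B_s\|\le\tr B_s=\tr U$. Moreover, $\|B_s\|^2-\|B_a\|^2=\tr B^2=\tr U^2\ge0$.
\end{proof}

In a run, $X_{k+1}=U_k\circ X_k$ with $U_k=I-h_kS(X_k)$. Therefore
\begin{equation}\label{eq:hbound}
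h_k\,\lambda_{\max}(S(X_k))<1 ,
\end{equation}
and the steps taken in $\N$ are bounded.

\begin{lemma}\label{lem:null}
Let $\sigma$ be a positive eigenvalue of $S^*$, and let $0<\tau<\sigma$. Let $\Pi^*$ be the spectral projector of $S^*$ for the eigenvalues $\ge\sigma$, and let $\Pi(X)$ be the nearby spectral projector of $S(X)$. If $\Delta_0$ is small enough, then every step of a run starting in $\N$ satisfies
\[
\|X_k^{1/2}\Pi(X_k)\|\le K h_k^{1-n}\prod_{l<k}(1-\tau h_l)^{1/2}.
\]
\end{lemma}
\begin{proof}
Let $\sigma_-\ge0$ be the next smaller eigenvalue of $S^*$, and let $Q^*=I-\Pi^*$. Choose $\N$ so that $\|S-S^*\|\le\omega:=\frac1{10}\min(\sigma-\tau,\sigma-\sigma_-)$ and $\|\Pi-\Pi^*\|\le\frac15$ on $\N$.

We first construct a subspace on which $X_k$ is small. Put $a_l=1-\tau h_l$ and $M_l=\frac12(U_l+a_lI)$. By~\eqref{eq:hbound}, we have $a_l>0$, $M_l\succ0$ and $I-\frac12h_l(S^*+\tau I)\succ0$. Expanding the products shows that
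\begin{equation}\label{eq:polar}
a_lX_{l+1}=M_lX_lM_l-\tfrac14(U_l-a_lI)X_l(U_l-a_lI)\preceq M_lX_lM_l .
\end{equation}
Let $v\ne0$ and $v'=M_l^{-1}v$. Since $M_l=I-\frac12h_l(S(X_l)+\tau I)$,
\begin{align*}
|\Pi^*v|&\le\bigl(1-\tfrac12h_l(\sigma+\tau)\bigr)|\Pi^*v'|+h_l\omega|v'|,\\
|Q^*v|&\ge\bigl(1-\tfrac12h_l(\sigma_-+\tau)\bigr)|Q^*v'|-h_l\omega|v'|.
\end{align*}
If $|Q^*v'|>|\Pi^*v'|$, then $|v'|\le\sqrt2|Q^*v'|$, and these inequalities give $|Q^*v|>|\Pi^*v|$. Hence $M_l^{-1}$ maps the cone $\{|Q^*v|\le|\Pi^*v|\}$ into itself. For $v$ in this cone, the first inequality gives $|\Pi^*v|\le a_l|\Pi^*v'|$. Together with~\eqref{eq:polar}, this yields
\[
\frac{v'^TX_{l+1}v'}{|\Pi^*v'|^2}\le a_l\,\frac{v^TX_lv}{|\Pi^*v|^2}.
\]
Let $W_k$ be the image of the range of $\Pi^*$ under $M_{k-1}^{-1}\cdots M_0^{-1}$. Every $v\in W_k$ satisfies
\begin{equation}\label{eq:W}
|X_k^{1/2}v|\le K|v|\prod_{l<k}a_l^{1/2},\qquad |\Pi(X_k)v|\ge\bigl(\tfrac1{\sqrt2}-\tfrac15\bigr)|v|\ge\tfrac12|v| .
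\end{equation}
By dimension, $\Pi(X_k)$ maps $W_k$ onto the range of $\Pi(X_k)$.

We now pass from $W_k$ to that range. By Lemma~\ref{lem:similar}, the matrix $B=X_k^{1/2}S(X_k)X_k^{-1/2}$ has norm at most $K/h_k$. For a fixed contour around the eigenvalues $\ge\sigma$ of $S^*$,
\[
X_k^{1/2}\Pi(X_k)X_k^{-1/2}=\frac1{2\pi i}\oint\frac{\operatorname{adj}(\zeta I-B)}{\det(\zeta I-S(X_k))}\,d\zeta .
\]
The denominator is bounded away from zero, and the numerator is $O(h_k^{1-n})$. Thus $|X_k^{1/2}\Pi(X_k)v|\le Kh_k^{1-n}|X_k^{1/2}v|$ for all $v$. Combine this with~\eqref{eq:W}.
\end{proof}

\section{First Ansatz}\label{sec:first}

\subsection{A Speed Limit}

\begin{theorem}\label{thm:speed}
Assume (N), and let $\sigma$ be the smallest positive eigenvalue of $S^*$. There are $\Delta_0$ and $K$, depending only on the instance, such that every step of every run starting in $\N$ satisfies
\[
\Delta(X_k)-\Delta(X_{k+1})\le K\exp\Bigl(-\frac{\sigma t_k}{4(n-1)}\Bigr).
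\]
\end{theorem}
\begin{proof}
Use Lemma~\ref{lem:null} with this $\sigma$ and with $\tau=\sigma/2$, so that $\Pi^*$ projects onto the range of $S^*$. For $X\in\N$, write $\Pi=\Pi(X)$, $Q=I-\Pi$ and $\psi=\|X^{1/2}\Pi\|$. We claim that $\gamma^2\le K\psi$.

By Lemma~\ref{lem:basic}, and since $S$ commutes with $\Pi$,
\[
\gamma^2=\tr(S^*XS)=\tr(QS^*Q\,XS)+\tr(S^*\,\Pi X\,S)+\tr(S^*Q\,X\Pi\,S).
\]
The last two terms are $O(\psi)$. For the first term, note that $S^*=\Pi^*S^*\Pi^*$ and $Q\Pi^*=Q(\Pi^*-\Pi)$. Hence
\[
\|QS^*Q\|\le K\|\Pi-\Pi^*\|^2\le K\|S-S^*\|^2\le K\Delta .
\]
So $\gamma^2\le K\Delta\gamma+K\psi$. Since $\gamma\ge c\Delta^\vartheta$ with $\vartheta<1$, we have $K\Delta\le\gamma/2$ when $\Delta_0$ is small. This proves the claim.

Because $\gamma$ is also bounded, \eqref{eq:descent} and Lemma~\ref{lem:null} give
\[
\Delta(X_k)-\Delta(X_{k+1})\le Kh_k\min\bigl(1,\,h_k^{1-n}e^{-\sigma t_k/4}\bigr).
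\]
Finally, $\min(1,x)\le x^{1/(n-1)}$, and the powers of $h_k$ cancel.
\end{proof}

\subsection{The Best Choice of Steps}

For the rest of this section, the optimum $X^*$ is unique and has rank $r$. Choose an orthonormal basis in which
\[
X^*=\operatorname{diag}(x_1,\dots,x_r,0,\dots,0),\qquad S^*=\operatorname{diag}(0,\dots,0,\sigma_{r+1},\dots,\sigma_n).
\]
Let $J$ be the restriction of $-DV(X^*)$ to $\ker\A$. Then
\begin{equation}\label{eq:J}
JH=S^*\circ H+S'\circ X^*,\qquad\text{where } S'=DS(X^*)[H]\in\operatorname{range}\A^* .
\end{equation}
Define $\T=\{H\in\ker\A:H_{ij}=0\text{ for all }i,j>r\}$. Nondegeneracy gives $\dim\T=nr-\binom r2-m$. The space $\T$ is the orthogonal complement of the normal cone of the feasible set at $X^*$. So $\T=\{0\}$ exactly when that cone has full dimension, that is, when $X^*$ is a \textbf{vertex}.

\begin{lemma}\label{lem:J}
\begin{enumerate}
\item The eigenvalues of $J$ lie in $[0,\smax]$, and $\ker J^2=\ker J$.
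\item The space $\T$ is invariant under $J$ and is spanned by eigenvectors. An eigenvector $H\in\T$ has eigenvalue at most half the largest $\sigma_j$ such that $H_{ij}\neq0$ for some $i\le r<j$.
\item Under strict complementarity, $J$ is invertible, and every nonzero $H\in\T$ has $H_{ij}\ne0$ for some $i\le r<j$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $i,j>r$ we have $(JH)_{ij}=\frac12(\sigma_i+\sigma_j)H_{ij}$. So $\T$ is invariant, and on $\ker\A/\T$ the map $J$ is diagonalizable with eigenvalues among the numbers $\frac12(\sigma_i+\sigma_j)$.

For $H\in\T$, put $\hat H_{ij}=2H_{ij}/(x_i+x_j)$ when $\min(i,j)\le r$, with $x_j=0$ for $j>r$, and put $\hat H_{ij}=0$ otherwise. Then $\hat H\circ X^*=H$. The form $\ip{\hat H}{H'}$ is an inner product on $\T$, and $\ip{\hat H}H\ge4\sum_{i\le r<j}H_{ij}^2/x_i$. Since $H$ is orthogonal to the range of $\A^*$, equation~\eqref{eq:J} gives
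\begin{equation}\label{eq:form}
\ip{\hat H}{JH'}=2\sum_{i\le r<j}\frac{\sigma_j}{x_i}H_{ij}H'_{ij}\qquad\text{for all }H'\in\ker\A .
\end{equation}
Thus $J$ is self-adjoint and positive semi-definite on $\T$, and the eigenvalue bounds follow from the Rayleigh quotient.

Suppose that $H=JH'$ and $JH=0$. Then $H\in\T$, because $J$ is diagonalizable on the quotient. From $\ip{\hat H}{JH}=0$ we get $\sigma_jH_{ij}=0$ for all $i\le r<j$. Now~\eqref{eq:form} gives $\ip{\hat H}{H}=0$, so $H=0$.

Under strict complementarity, $\sigma_j>0$ for all $j>r$. If $H\in\T$ has $H_{ij}=0$ for all $i\le r<j$, then $X^*+sH$ is optimal for small $s$, so $H=0$. Hence $J$ is invertible both on $\T$ and on the quotient.
\end{proof}

\begin{theorem}\label{thm:dichotomy}
Assume (N), let the optimum be unique, and let $X_0$ be good.
\begin{enumerate}
\item For every $h_0>0$ and all small $\eps$, some run from $X_0$ with steps at most $h_0$ reaches gap $\eps$ within $\exp(K/\eps)$ steps. Under strict complementarity, $\eps^{-K}$ steps suffice.
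\item If strict complementarity fails, then there are $h_0,c,\alpha>0$ such that every $N$-step run from $X_0$ with steps at most $h_0$ satisfies
\[
\Delta(X_N)\ge c\,\bigl(\log(N+2)\bigr)^{-\alpha}.
\]
For a nonempty relatively open set of starts, this holds with no restriction on the steps.
\end{enumerate}
\end{theorem}
\begin{proof}
1. The trajectory reaches gap $\eps/2$ at a time $T\le K/\eps$. Under strict complementarity, the eigenvalues of $J$ are positive, so $T\le K\log(1/\eps)$. The field $V$ is analytic near the compact closure of the trajectory. Hence Euler's method with constant step $h$ has error at most $Khe^{KT}$ up to time $T$. By Lemma~\ref{lem:good}, the step $h=\eps e^{-K'(T+1)}$ with a large constant $K'$ keeps the iterates positive definite and reaches gap $\eps$.

2. By Lemma~\ref{lem:J}, $\ker\A=\ker J\oplus\operatorname{range}J$. Write $X-X^*=\xi+\eta$ accordingly. By~\eqref{eq:hbound}, we may assume that all steps in $\N$ are at most $\bar h=3/(2\smax)$. On $\operatorname{range}J$, the map $I-\bar hJ$ has spectral radius less than $1$. So in a suitable norm $|\cdot|$ it has operator norm at most $1-\kappa\bar h$, for some $\kappa>0$. By convexity, $|(I-hJ)\eta|\le(1-\kappa h)|\eta|$ for all $h\le\bar h$.

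\emph{Runs in the cone $|\eta|\le|\xi|$ are slow in time.} A step from a point of $\N$ in this cone satisfies
\[
|\xi'-\xi|\le Kh|\xi|^2,\qquad|\eta'|\le(1-\kappa h)|\xi|+Kh|\xi|^2 .
\]
Choose $\N$ so that $2K|\xi|\le\kappa$. Then the cone is invariant, and $1/|\xi'|\le1/|\xi|+2Kh$. By uniqueness and (F2), $\Delta\ge c\|X-X^*\|^\alpha$ on $\N$. Let $\mathcal U$ be the set of feasible $X\succ0$ with $\Delta(X)<\Delta_0$ and $|\eta|<|\xi|$. Every run starting in $\mathcal U$ satisfies
\begin{equation}\label{eq:slow}
\Delta(X_k)\ge c_0(1+t_k)^{-\alpha},
\end{equation}
where $c_0$ is uniform on compact subsets of $\mathcal U$.

\emph{Such runs are exponentially slow in steps.} Let $T=K'\log(N+2)$. If $t_N\le T$, then~\eqref{eq:slow} gives the claim. Otherwise let $k$ be the first index with $t_k>T$. Theorem~\ref{thm:speed} and~\eqref{eq:slow} give
\[
\Delta(X_N)\ge c_0(1+T+\bar h)^{-\alpha}-NKe^{-cT}.
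\]
For a large constant $K'$, the second term is at most half the first, for every $N$.

\emph{Every good trajectory enters $\mathcal U$.} If not, then $|\xi|\le|\eta|$ for all large $t$. The upper right derivative of $|\eta|$ is then at most $-\kappa|\eta|+K|\eta|^2$, so $X(t)\to X^*$ exponentially fast. Hence $S(X(t))-S^*$ is integrable. By (F3), the factor from Lemma~\ref{lem:good} has the form $Y(t)=(I+o(1))e^{-tS^*/2}Y_1$ with $Y_1$ invertible. Letting $t\to\infty$ gives $\rank X^*=\dim\ker S^*$, which is strict complementarity. This is a contradiction.

In particular, $\mathcal U$ is nonempty. Let $X(T_1)\in\mathcal U$. As $h_0\to0$, runs from $X_0$ with steps at most $h_0$ approach the trajectory uniformly on bounded time intervals. So for small $h_0$, such a run either ends before time $T_1$, with gap bounded below, or visits a fixed compact subset of $\mathcal U$. In both cases the bound follows.
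\end{proof}

\subsection{Constant Steps}

Under strict complementarity, $X^*$ is an attracting fixed point of the Euler map for small $h$. We show that the iterates nevertheless leave the cone on their way to it.

\begin{theorem}\label{thm:constant}
Assume (N). Let the optimum $X^*$ be unique, strictly complementary and not a vertex. Fix any $h>0$ with $h\ne1/\smax$. Then the starts of infinite runs with constant step $h$ that converge to $X^*$ form a null set in $\{X:\A X=b\}$. In particular, from almost every point of $\N$, the Euler iterates cease to be positive definite after finitely many steps.
\end{theorem}
\begin{proof}
If $h>1/\smax$, there is no such run, by~\eqref{eq:hbound}. So let $h<1/\smax$, and let $F(X)=X+hV(X)$ on $\{\A X=b\}$. By Lemma~\ref{lem:J}, the eigenvalues of $DF(X^*)$ lie in $(0,1)$.

\emph{A function that decays too fast.} Let $\sigma$ be the largest $\sigma_j$ such that $H_{ij}\ne0$ for some $H\in\T$ and some $i\le r<j$. By Lemma~\ref{lem:J}, we can choose such $H,i,j$ with $\sigma_j=\sigma$ and $JH=\mu H$, where $0<\mu\le\sigma/2$. Let $\Pi(X)$ be the projector of Lemma~\ref{lem:null} for this $\sigma$. Define the analytic function
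\[
\Psi(X)=(X\Pi(X))_{ij}.
\]
Write $S'$ and $\Pi'$ for the derivatives at $X^*$ in direction $H$. Differentiating $S\Pi=\Pi S$ gives $\Pi'_{ij}=S'_{ij}/\sigma$. The $(i,j)$ entry of $JH=\mu H$ reads $\sigma H_{ij}+x_iS'_{ij}=2\mu H_{ij}$. Hence
\[
D\Psi(X^*)[H]=H_{ij}+x_i\Pi'_{ij}=\frac{2\mu}{\sigma}H_{ij}\ne0 .
\]
Now $H$ is an eigenvector of $DF(X^*)$ with eigenvalue
\[
\nu=1-h\mu\ge1-h\sigma/2>\sqrt{1-h\sigma}.
\]
Choose $\tau<\sigma$ with $\sqrt{1-h\tau}<\nu$. Applying Lemma~\ref{lem:null} to a tail of the run shows that every run with step $h$ converging to $X^*$ satisfies
\begin{equation}\label{eq:fast}
\Psi(X_k)=o(\nu^k).
\end{equation}

\emph{This decay is exceptional.} We use a version of the linearizing function of Koenigs~\cite{Ko}. Move $X^*$ to the origin. In a suitable norm, $|F(x)|\le\rho|x|$ on a small complex ball, with $\rho<1$. Fix $q\ge1$ with $\rho^{q+1}<\nu$. The operator $\mathcal Cg=g\circ F$ (composition) acts on the finite-dimensional space of Taylor polynomials of order $q$.

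Let $f$ be the monic polynomial of least degree such that $f(\mathcal C)\Psi=O(|x|^{q+1})$. Differentiating in direction $H$ gives $f(\nu)D\Psi(0)[H]=0$, so $f(z)=(z-\nu)f_1(z)$. Put $g=f_1(\mathcal C)\Psi$. By minimality, $g$ has a nonzero Taylor polynomial of order $q$. Also, $\mathcal Cg-\nu g=O(|x|^{q+1})$. Therefore
\[
\chi:=\lim_{k\to\infty}\nu^{-k}\mathcal C^kg=g+\sum_{k\ge0}\nu^{-k-1}\mathcal C^k(\mathcal Cg-\nu g)
\]
converges uniformly on the ball, and $\chi=g+O(|x|^{q+1})$. So $\chi$ is analytic and not identically zero, and its real zero set is a null set.

The function $g$ is a linear combination of finitely many $\mathcal C^l\Psi$. Hence~\eqref{eq:fast} implies that $\chi(X_k)=0$ for all large $k$. The map $F$ is rational, and its Jacobian determinant is nonzero at $X^*$, so preimages of null sets under $F$ are null. This proves the first claim. The second follows because an infinite run in $\N$ with constant step converges to $X^*$, by~\eqref{eq:descent}.
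\end{proof}

\subsection{MaxCut}

The MaxCut instances of~\cite{GKKMS} have constraints $X_{ii}=1$ and cost $\theta I-W\succ0$, where $W$ is the graph Laplacian. Every feasible point is nondegenerate, since a diagonal $P$ with $PX=0$ has $P_{ii}=0$ for all $i$. So Theorem~\ref{thm:speed} applies to every graph with an edge, and all strictly feasible starts are good.

\begin{corollary}
\begin{enumerate}
\item If a MaxCut SDP has a unique, strictly complementary optimum that is not a cut matrix, then every constant step $h\neq1/\smax$ fails from almost every start. The triangle is an example.
\item For $K_4$ minus an edge, any shift $\theta$, and the start $X_0=I$ used in~\cite{GKKMS}, there is $h_0>0$ such that every run with steps at most $h_0$ needs $\exp(\eps^{-\Omega(1)})$ steps to reach gap $\eps$.
\end{enumerate}
\end{corollary}
\begin{proof}
Here $\dim\T=(r-1)(n-r/2)$, which is positive when $r\ge2$. In the original coordinates, $S^*$ is the adjacency matrix plus a diagonal matrix. For the triangle, $S^*=\mathbf 1\mathbf 1^T$ and $r=2$.

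For $K_4$ minus the edge $34$, take $S^*=\mathbf 1\mathbf 1^T+(e_3-e_4)(e_3-e_4)^T$. If $X$ is the Gram matrix of unit vectors $v_i$, then
\[
\ip{S^*}X=|v_1+v_2+v_3+v_4|^2+|v_3-v_4|^2 .
\]
This vanishes exactly when $v_1=v_2=-v_3=-v_4$. So the optimum is unique, and the two ranks sum to $3<4$. Apply Theorems~\ref{thm:constant} and~\ref{thm:dichotomy}.
\end{proof}

\section{Other Conductances}\label{sec:other}

The general recipe of~\cite{GKKMS} accepts any self-adjoint positive semi-definite operator $G$ on symmetric matrices. With $C=I$, it sets
\[
\dot X=-GS,\qquad S=I-\A^*(\A G\A^*)^\dagger\A GI ,
\]
and then $\A\dot X=0$~\cite[Lemma 3.1]{GKKMS}. We call $G$ \textbf{LP-consistent} at $X$ if $GH=XH$ for every symmetric $H$ that commutes with $X$. This says that $G$ acts as the LP conductance on matrices that are diagonal in an eigenbasis of $X$. For example, $G$ may multiply the $(i,j)$ entry in that basis by any symmetric mean of the eigenvalues $\lambda_i$ and $\lambda_j$. The arithmetic mean gives the first ansatz. The geometric, harmonic and logarithmic means are also covered.

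For $0<\delta\le\frac18$, let $P_\delta$ be the program that minimizes $\tr X=1+z$ over the matrices
\[
X=\begin{pmatrix}1-w&\delta w&0\\ \delta w&z&0\\0&0&w\end{pmatrix}\succeq0 .
\]
Its optimum is $w=z=0$, so the gap is $z$. Put $\varphi(w)=\delta^2w^2/(1-w)$ and $Z=z-\varphi(w)$. Then $X\succ0$ if and only if $0<w<1$ and $Z>0$. We start at $w_0=\frac14$ and $Z_0=2^{-16}$, so the smallest eigenvalue of $X_0$ is at least an absolute constant.

\begin{theorem}\label{thm:any}
Let $X_0,\dots,X_N\succ0$ be Euler iterates on $P_\delta$ from this start. Each step may use its own step size and its own LP-consistent conductance. If $X_N$ has gap at most $\eps$, where $\eps\le\delta^2/4096$, then
\[
N\ge\eps\exp\Bigl(\frac1{2048\,\delta\sqrt\eps}\Bigr).
\]
Thus the single program $P_{1/8}$ needs $\exp(\Omega(\eps^{-1/2}))$ steps, and the choice $\delta=64\sqrt\eps$ forces $\exp(\Omega(1/\eps))$ steps.
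\end{theorem}
\begin{proof}
\emph{The direction.} The matrix $I-S$ is orthogonal to the feasible directions. This gives $S_{22}=1$ and $S_{11}=2\delta S_{12}+S_{33}$. If $H$ commutes with $X$, then $\ip H{\dot X}=-\tr(XHS)$. Put $u=-\dot z$. Taking $H=E_{33}$, $I$ and $X^{-1}$, we get
\[
\dot w=-wS_{33},\qquad u=S_{11}+z,\qquad(\log\det X)^{\textstyle\cdot}=-\tr S .
\]
Since $\det X=w(1-w)Z$, it follows that
\begin{equation}\label{eq:Zdot}
\dot Z=Z\Bigl(-1+z-u+\frac{\dot w}{1-w}\Bigr).
\end{equation}
Also, $u=-\ip S{\dot X}=\ip S{GS}\ge0$. The Cauchy--Schwarz inequality for $G$ gives $\dot w^2=\ip{E_{33}}{GS}^2\le wu$.

Suppose that $w\le\frac12$ and $z\le\frac14$. Then $\dot w/(1-w)-u\le2\sqrt{wu}-u\le w$, so $\dot Z\le-Z/4$. Substituting~\eqref{eq:Zdot} into $u=-\dot Z-\varphi'(w)\dot w$, and using $Z\le z\le\frac14$, we obtain
\[
\tfrac34u\le Z-\Bigl(\frac Z{1-w}+\varphi'(w)\Bigr)\dot w,\qquad\text{where }0\le\varphi'(w)\le6\delta^2w .
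\]
If $\dot w\ge0$, this gives $u\le\frac43Z$. In all cases it gives $\frac34u\le Z+(2Z+6\delta^2w)\sqrt{wu}$, and hence $\sqrt u\le3\sqrt Z+8\delta^2w^{3/2}$. Therefore
\begin{equation}\label{eq:wdot}
\dot w\le\sqrt Z,\qquad|\dot w|\le3\sqrt{wZ}+8\delta^2w^2 .
\end{equation}

\emph{One step.} We have $\varphi''\ge2\delta^2$ on $(0,1)$. So a step from a point with $w_k\le\frac12$ and $z_k\le\frac14$ satisfies
\begin{equation}\label{eq:Zstep}
0<Z_{k+1}\le(1-h_k/4)Z_k-\delta^2(w_{k+1}-w_k)^2 .
\end{equation}
Hence $h_k<4$ and $\sqrt{Z_{k+1}}\le(1-h_k/8)\sqrt{Z_k}$. By induction, $z_k\le z_0\le\frac14$ and
\[
w_k\le\tfrac14+\sum_{l<k}h_l\sqrt{Z_l}\le\tfrac14+8\sqrt{Z_0}<\tfrac12 .
\]
So~\eqref{eq:wdot} and~\eqref{eq:Zstep} hold at every step, and $Z_k\le Z_0e^{-t_k/4}$.

\emph{The variable $w$ is slow.} Put $\beta_k=8h_k\delta^2w_k$, so that $\beta_k\le h_k/16<\frac14$. By~\eqref{eq:wdot},
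\[
\sqrt{w_{k+1}}\ge\sqrt{w_k}-\frac{|w_{k+1}-w_k|}{\sqrt{w_k}}\ge(1-\beta_k)\sqrt{w_k}-3h_k\sqrt{Z_k}.
\]
Therefore $s_k=\sqrt{w_k}-48\sqrt{Z_k}$ satisfies
\[
s_{k+1}\ge(1-\beta_k)s_k+(3h_k-48\beta_k)\sqrt{Z_k}\ge(1-\beta_k)s_k .
\]
In particular, $s_k/\sqrt{Z_k}$ is nondecreasing. Since $s_0=\frac5{16}\ge48\sqrt{Z_0}$, we get $w_k\le4s_k^2$ for all $k$. Using $(1-\beta)^{-2}\le1+4\beta$ for $0\le\beta\le\frac14$, we find $s_{k+1}^{-2}\le s_k^{-2}+128\delta^2h_k$. Hence
\begin{equation}\label{eq:wlow}
w_k\ge s_k^2\ge\frac1{16+128\delta^2t_k}.
\end{equation}

\emph{Counting steps.} Let $T=1/(512\delta\sqrt\eps)-4$, which is positive. By~\eqref{eq:wlow} and $\eps\le\delta^2/4096$, we have $w_k\ge2\sqrt\eps/\delta$ whenever $t_k\le T+4$. On the other hand, $\delta^2w_N^2\le z_N\le\eps$. So $t_N>T+4$, and some $k<N$ has $T\le t_k\le T+4$. Summing~\eqref{eq:Zstep} from this index gives
\[
\eps\le\delta^2(w_k-w_N)^2\le N\sum_{l=k}^{N-1}\delta^2(w_{l+1}-w_l)^2\le NZ_k\le N\,2^{-16}e^{-T/4}.
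\]
This implies the stated bound.
\end{proof}

\section{An Algorithm with a Constant Step}\label{sec:alg}

We return to the first ansatz and keep its update problem unchanged. With $S_k=S(X_k)$, we replace the Euler step by
\begin{equation}\label{eq:cong}
X_{k+1}=\bigl(I-\tfrac h2S_k\bigr)X_k\bigl(I-\tfrac h2S_k\bigr)=X_k+hV(X_k)+\tfrac{h^2}4S_kX_kS_k .
\end{equation}
For a general cost matrix, this reads $X\gets MXM^T$ with $M=I-\frac h2C^{-1}(C-\sum_\ell p_\ell A_\ell)$. The extra term restores the positivity that the Euler step loses. It violates the linear constraints slightly, and the relation $\A V=b-\A X$ corrects this error in later steps.

\begin{theorem}\label{thm:repair}
Assume (N), and let $X_0$ be good. For every sufficiently small fixed $h$, the iterates~\eqref{eq:cong} are positive definite and satisfy
\[
|\tr X_k-\mathrm{opt}|+|\A X_k-b|=O(1/k).
\]
If the optimum is unique and strictly complementary, then they converge at a linear rate.
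\end{theorem}
\begin{proof}
For $X\succeq0$, put $d=b-\A X$ and $\Phi(X)=\ip{S^*}X+2|d|$. Since $\tr X-\mathrm{opt}=\ip{S^*}X-d^Ty^*$, it suffices to bound $\Phi$. The sublevel sets of $\Phi$ are compact and shrink to the optimal set. Fix a small one, on which $L\succ0$ and $|p-y^*|\le1$.

The scheme is consistent with~\eqref{eq:flow}. So for small $h$, the iterates follow the trajectory into this sublevel set and are positive definite on the way. Inside it, the congruence is invertible for small $h$. Moreover,
\[
\ip{S^*}{V}=-\gamma^2+(p-y^*)^Td,\qquad d_{k+1}=(1-h)d_k-\tfrac{h^2}4\A(S_kX_kS_k),\qquad\|SXS\|\le\gamma^2 .
\]
Hence, for small $h$,
\[
\Phi_{k+1}\le\Phi_k-h\gamma_k^2-h|d_k|+Kh^2\gamma_k^2\le\Phi_k-\tfrac h2(\gamma_k^2+|d_k|).
\]

Write $X=YY^T$. The constraint map is a submersion near the optimal factors, so some $\tilde Y\in\mathcal M$ lies within distance $K|d|$ of $Y$. Both $\gamma=\|S(YY^T)Y\|$ and $\ip{S^*}{YY^T}$ are Lipschitz in $Y$ there. Lemma~\ref{lem:basic}, applied to $\tilde Y\tilde Y^T$, now gives $\Phi\le K(\gamma+|d|)$. Thus $\Phi_{k+1}\le\Phi_k-ch\Phi_k^2$, and so $\Phi_k=O(1/k)$.

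In the strictly complementary case, the eigenvalues of $DV(X^*)$ on all symmetric matrices are $-1$ and those of $-J$. They are negative by Lemma~\ref{lem:J}. The derivative of the map~\eqref{eq:cong} at its fixed point $X^*$ is $I+hDV(X^*)+O(h^2)$, which has spectral radius less than $1$ for small $h$.
\end{proof}

For MaxCut on $K_4$ minus an edge, the same search direction therefore needs $\exp(\eps^{-\Omega(1)})$ small Euler steps but only $O(1/\eps)$ congruence steps.

\end{document}
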